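# From dual certificates to a weighted $\ell_1$ norm in convex blind deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown filter $h\in\mathbb R^L$ is convolved with $N$ unknown inputs, each lying in a known random subspace of dimension $K$. A theorem of Cosse states that nuclear norm minimization recovers the filter and the inputs when $L\gtrsim K^{3/2}\mu_h^2$ and $N\gtrsim K^{1/2}\mu_m^2$ up to logarithmic factors, where $\mu_h,\mu_m$ are coherences. We give a short proof that constructs no dual certificate. Descent directions are normalized in a block $\ell_1$ norm weighted by the solution itself, and one symmetrization then shows that none lies in the kernel of the measurements. The proof needs only $L\gtrsim\mu_h^2(K+\log N)$ and $N\gtrsim\mu_m^2(1+\log L)$, and its failure probability is exponentially small. A separate complement shows that Cosse's statement also holds with no logarithmic factors.

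## 1 Introduction

*Blind deconvolution* asks for two signals when only their convolution is known. It arises in imaging through an unknown blur and in communication over an unknown channel. One convolution does not determine its factors, so we consider a filter $h\in\mathbb R^L$ that acts on several inputs:

$$
y_n[j]=(h*x_n)[j]=\sum_{t=0}^{L-1}h[t]\,x_n[j-t],\qquad x_n=C_nm_n,\qquad n=1,\dots,N.
$$

Time indices are taken modulo $L$. The matrices $C_n\in\mathbb R^{L\times K}$ are known, while $h$ and the vectors $m_n\in\mathbb R^K$ are not. The filter need not be sparse, and its Fourier transform may vanish at some frequencies, as it does in super-resolution. Cosse [9] gave a recovery guarantee for a convex program in this setting. This paper gives a simpler proof of that guarantee.

### 1.1 A guiding observation

The data are linear in the matrix $hm^T$, where $m$ stacks the $m_n$. Cut this matrix into blocks, one for each frequency and each input. Every block is then measured against its own independent Gaussian vector.

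Weight each block by the norm of the corresponding block of $hm^T$. For a perturbation $Z$, the weighted sum of the absolute values of the measurements has mean proportional to the weighted sum $\|Z\|_w$ of the block norms. If $Z$ does not increase the nuclear norm, then $\|Z\|_w$ also controls each piece of the usual tangent space decomposition of $Z$. This is enough to keep the fluctuations below the mean, uniformly in $Z$.

### 1.2 Connections with existing work

The closest results rest on dual certificates.

- Ahmed, Recht and Romberg [3] introduced the convex program for one input and a filter in a known subspace. They use the golfing scheme of Gross [10].
- For several inputs, the scalings $L\gtrsim K$ and $N\gtrsim1$, up to coherences and logarithms, were announced in a conference note by Ahmed, Cosse and Demanet [1]. Its full-length sequel by Ahmed and Demanet [2] proves them by golfing. That proof assumes a sparse filter and uses a coherence that depends on the golfing iterates.
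- Cosse [9] treats filters that are not sparse. Following Candès and Recht [5], he expands a certificate in a Neumann series. Its terms are bounded with matrix Bernstein and Rosenthal–Pinelis inequalities, moment computations for a fourth order Gaussian chaos, and decoupling of $U$-statistics.

Ling and Strohmer [15] analyze a different method, based on least squares, which requires the Fourier transform of the filter not to vanish.

Our proof borrows from the following work.

- Bounding the Gaussian width of a descent cone is a standard method for unstructured Gaussian measurements [7]. Krahmer and Stöger [13] showed that, for single-input blind deconvolution, this cone can be badly conditioned in the Frobenius norm. Lemma 1 below is known from their work; see also Kostin, Krahmer and Stöger [12, Lemmas 3.2 and 3.4], who combine it with a certificate.
- Lemma 2 is a block version of an $\ell_1$ embedding lemma of Plan and Vershynin [16, Lemma 2.1], with the same proof. The $\ell_1$ norm of the measurements is also used in phase retrieval [6], and row and column weights are used to analyze certificates for matrix completion [8].

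The step that appears to be new is the normalization of the descent cone by $\|\cdot\|_w$, together with the resulting width bound, Lemma 3.

Sections 1.3 and 1.4 state the problem and the results. Section 2 contains the whole proof of the main theorem. Section 3 proves the complement on logarithmic factors.

### 1.3 Problem formulation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. A standard Gaussian vector or matrix has independent $\mathcal N(0,1)$ entries.

The entries of $C_1,\dots,C_N$ are independent $\mathcal N(0,1/L)$ variables. The vectors $h\in\mathbb R^L$ and $m\in\mathbb R^{KN}$ are fixed and nonzero. By homogeneity we assume $\|h\|=\|m\|=1$. For $X=[X_1,\dots,X_N]$ with $X_n\in\mathbb R^{L\times K}$, let

$$
\mathcal A(X)_n[j]=\sum_{t,k}X_n[t,k]\,C_n[j-t,k].
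$$

Then $\mathcal A(hm^T)=y$, and the program is

$$
\text{minimize }\|X\|_*\quad\text{subject to }\mathcal A(X)=y. \tag{1}
$$

This is the program of [9], where the constraints are written after a Fourier transform. With $\hat h$ the unitary discrete Fourier transform of $h$, set

$$
\mu_h^2=L\max_\ell|\hat h[\ell]|^2,\qquad \mu_m^2=N\max_n\|m_n\|^2,\qquad D=\min\Big\{\frac{L}{\mu_h^2},\frac{N}{\mu_m^2}\Big\}.
$$

The displayed definition of $\mu_h^2$ in [9] omits the square on $|\hat h[\ell]|$, although the proofs there use it. Omitting it can only increase $\mu_h^2$, so our results hold for either definition.

### 1.4 Main result

**Theorem 1.** *Suppose that*

$$
L\ge1500\,\mu_h^2(K+\log N),\qquad N\ge1500\,\mu_m^2(1+\log L).
$$

*Then $hm^T$ is the unique minimizer of (1) with probability at least $1-e^{-D/800}$.*

The theorem of [9] asserts recovery with probability at least

$$
1-c_1(LN)^{-\beta}-\sqrt{\frac{K\mu_h^2}{L}+\frac{\mu_m^2}{N}}\qquad\text{when}\quad L\gtrsim K^{3/2}\mu_h^2,\quad N\gtrsim K^{1/2}\mu_m^2. \tag{2}
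$$

These conditions are meant up to logarithmic factors; Lemma 1 of [9] already assumes $L\gtrsim K\mu_h^2\log(LN)$ and $N\gtrsim\mu_m^2\log(LN)$. For any $\beta\ge1$, Theorem 1 gives probability at least $1-(LN)^{-\beta}$ when

$$
L\ge1500\,\mu_h^2\big(K+\beta\log(LN)\big),\qquad N\ge1500\,\mu_m^2\big(1+\beta\log(LN)\big).
$$

It therefore implies (2), with a factor $\sqrt K$ to spare in both conditions and without the square root in the probability.

The next result covers the stricter reading of (2) in which $\gtrsim$ hides only a constant.

**Theorem 2.** *There is an absolute constant $c_0$ such that, if*

$$
L\ge c_0\,\mu_h^2K,\qquad N\ge c_0\,\mu_m^2(1+\log K),
$$

*then $hm^T$ is the unique minimizer of (1) with probability at least $1-2e^{-D/24000}$.*

To deduce that reading, note that $1+\log K\le2\sqrt K$. Moreover, once $D$ exceeds an absolute constant,

$$
2e^{-D/24000}\le D^{-1/2}\le\sqrt{K\mu_h^2/L+\mu_m^2/N}.
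$$

Both theorems remain true if (1) is solved over complex matrices. Indeed, if $X$ is feasible and $\|X\|_*\le1$, the same holds for $\operatorname{Re}X$, so $\operatorname{Re}X=hm^T$. Then $1\ge\|X\|_F^2=1+\|\operatorname{Im}X\|_F^2$.

## 2 Proof of Theorem 1

Section 2.1 describes what a failure of recovery entails, and Section 2.2 recalls two Gaussian inequalities. Section 2.3 introduces the weights and deduces the theorem from two lemmas, which are proved in Sections 2.4 and 2.5.

### 2.1 Optimality and uniqueness

If $hm^T$ is not the unique minimizer, there is a matrix $Z\ne0$ with $\mathcal A(Z)=0$ and $\|hm^T+Z\|_*\le1$. We examine these two conditions in turn.

For integers $0\le\ell\le L/2$, let $P_\ell$ be the orthogonal projector of $\mathbb R^L$ onto the span of $t\mapsto\cos(2\pi\ell t/L)$ and $t\mapsto\sin(2\pi\ell t/L)$. Let $Q_n$ be the projector of $\mathbb R^{KN}$ onto the $n$th group of $K$ coordinates. The *blocks* of an $L\times KN$ matrix $Z$ are

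$$
Z_{\ell n}=P_\ell ZQ_n.
$$

They lie in mutually orthogonal subspaces and sum to $Z$.

Define $G=[G_1,\dots,G_N]$ by $G_n[t,k]=\sqrt L\,C_n[-t,k]$. This is a standard Gaussian matrix, so its blocks $G_{\ell n}$ are independent. If $T$ is the cyclic shift, $(Tx)[t]=x[t+1]$, then

$$
\sqrt L\,\mathcal A(Z)_n[j]=\langle T^jZ_n,G_n\rangle.
$$

Each $P_\ell$ is circulant, that is, a linear combination of powers of $T$. Hence $\mathcal A(Z)=0$ implies

$$
\langle Z_{\ell n},G\rangle=0\qquad\text{for all }\ell,n. \tag{3}
$$

For the second condition, associate with any $Z$ the quantities

$$
\tau=h^TZm,\qquad u=Zm,\qquad v=Z^Th,\qquad Z_\perp=(I-hh^T)Z(I-mm^T).
$$

Expanding $Z_\perp$ gives

$$
Z=um^T+hv^T+R,\qquad R=Z_\perp-\tau hm^T. \tag{4}
$$

**Lemma 1.** *If $Z\neq0$ and $\|hm^T+Z\|_*\le1$, then $\tau<0$ and $\|Z_\perp\|_*\le|\tau|$.*

*Proof.* The first claim follows from $1\ge\|hm^T+Z\|_F^2=1+2\tau+\|Z\|_F^2$. For the second, let $Z_\perp=U_1\Sigma U_2^T$ be a compact singular value decomposition. Since $U_1^Th=0$ and $U_2^Tm=0$, the matrix $hm^T+U_1U_2^T$ has operator norm one. Therefore

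$$
1\ge\langle hm^T+U_1U_2^T,\ hm^T+Z\rangle=1+\tau+\|Z_\perp\|_*.\qquad\square
$$

### 2.2 Gaussian tails

We use two classical facts without proof.

**Proposition 1** (Gaussian concentration [4, Theorems 5.5 and 5.6]). *Let $g$ be a standard Gaussian vector and $f$ an $r$-Lipschitz function. For all $\lambda\in\mathbb R$ and $t\geq0$,*

$$
\mathbb Ee^{\lambda(f(g)-\mathbb Ef(g))}\le e^{\lambda^2r^2/2},\qquad \Pr\big(f(g)\le\mathbb Ef(g)-t\big)\le e^{-t^2/(2r^2)}.
$$

In particular, let $g_1,\dots,g_J$ be standard Gaussian vectors of dimension at most $d$. Jensen's inequality and the first bound give $\mathbb E\max_j\|g_j\|\le\sqrt d+\lambda^{-1}\log J+\lambda/2$ for every $\lambda>0$. Thus

$$
\mathbb E\max_{j\le J}\|g_j\|\le\sqrt d+\sqrt{2\log J}. \tag{5}
$$

**Proposition 2** (Chevet–Gordon inequality; see [11, Proposition 10.1]). *For fixed matrices $H,M$ and a standard Gaussian matrix $G$,*

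$$
\mathbb E\|HGM\|\le\|H\|\,\|M\|_F+\|H\|_F\,\|M\|.
$$

The *Gaussian width* of a bounded set $\mathcal S$ of matrices is $\omega(\mathcal S)=\mathbb E\sup_{V\in\mathcal S}\langle V,G\rangle$.

### 2.3 The weights

Let $a_\ell=\|P_\ell h\|$ and $b_n=\|m_n\|$, so that $\sum_\ell a_\ell^2=\sum_nb_n^2=1$. Write $a=\max_\ell a_\ell$ and $b=\max_nb_n$. Since $P_\ell$ retains only the frequencies $\pm\ell$,

$$
a^2\le\frac{2\mu_h^2}{L}\le\frac2D,\qquad b^2=\frac{\mu_m^2}{N}\le\frac1D. \tag{6}
$$

Define

$$
H=\sum_\ell a_\ell P_\ell,\qquad M=\sum_nb_nQ_n,\qquad \|Z\|_w=\sum_{\ell,n}a_\ell b_n\|Z_{\ell n}\|_F.
$$

Some weights may vanish, in which case $\|\cdot\|_w$ is only a seminorm. Apply the triangle inequality to $P_\ell u=\sum_nZ_{\ell n}Q_nm$ and to $Q_nv=\sum_\ell Z_{\ell n}^TP_\ell h$. Together with $\tau=\sum_\ell\langle P_\ell h,P_\ell u\rangle$, this gives

$$
|\tau|\le\sum_\ell a_\ell\|P_\ell u\|\le\|Z\|_w,\qquad \sum_nb_n\|Q_nv\|\le\|Z\|_w. \tag{7}
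$$

Consider the deterministic sets

$$
\mathcal K=\{Z:\ \|Z_\perp\|_*\le|\tau|,\ \|Z\|_w=1\},\qquad \mathcal S=\{HZM:\ Z\in\mathcal K\}.
$$

They are nonempty, since $hm^T\in\mathcal K$. The blocks of $V=HZM$ are $V_{\ell n}=a_\ell b_nZ_{\ell n}$, so every $V\in\mathcal S$ has $\sum_{\ell,n}\|V_{\ell n}\|_F=1$.

By Lemma 1 and (7), a matrix $Z$ that witnesses a failure of recovery has $\|Z\|_w\ge|\tau|>0$, and a multiple of it lies in $\mathcal K$. We have shown:

$$
\text{if recovery fails, then some }Z\in\mathcal K\text{ satisfies (3), and so does }HZM. \tag{8}
$$

The first of the two lemmas says that a set of small width is unlikely to contain a solution of (3). The second says that $\mathcal S$ is such a set.

**Lemma 2** (injectivity). *Let $\mathcal V$ be a fixed nonempty set of matrices $V$ with $\sum_{\ell,n}\|V_{\ell n}\|_F=1$ and $\|V\|_F\le r$. If $\omega(\mathcal V)\le1/4$, the probability that some element of $\mathcal V$ satisfies (3) is at most $e^{-1/(32r^2)}$.*

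**Lemma 3** (size). *Every $V\in\mathcal S$ has $\|V\|_F\le5/\sqrt D$, and*

$$
\omega(\mathcal S)\le a\sqrt{11(K+\log N)}+b\sqrt{20(1+\log L)}.
$$

Under the hypotheses of Theorem 1, Lemma 3 and (6) give

$$
\omega(\mathcal S)\le\sqrt{22/1500}+\sqrt{20/1500}<1/4.
$$

By (8) and Lemma 2 with $r=5/\sqrt D$, recovery fails with probability at most $e^{-D/800}$. This proves Theorem 1, given the two lemmas.

### 2.4 The injectivity property

*Proof of Lemma 2.* Write $i=(\ell,n)$ and $t_i(V)=\langle V_i,G\rangle$. The function $t_i$ depends only on the block $G_i$. We must bound the probability that

$$
f(G)=\inf_{V\in\mathcal V}\sum_i|t_i(V)|
$$

vanishes. For each $V\in\mathcal V$, the sum has mean $\sqrt{2/\pi}\sum_i\|V_i\|_F=\sqrt{2/\pi}$.

Define $t_i'$ from an independent copy of $G$, and let $\varepsilon_i$ be independent uniform signs. Then

$$
\begin{aligned}
\sqrt{2/\pi}-\mathbb Ef(G)
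&\le\mathbb E\sup_V\sum_i\big(|t_i'|-|t_i|\big)
=\mathbb E\sup_V\sum_i\varepsilon_i\big(|t_i'|-|t_i|\big)\\
&\le2\,\mathbb E\sup_V\sum_i\varepsilon_i|t_i|
\le2\,\mathbb E\sup_V\sum_i\varepsilon_it_i
=2\,\omega(\mathcal V).
\end{aligned}
$$

The first step is Jensen's inequality, and the second uses the independence of the blocks. The last holds because $\sum_i\varepsilon_iG_i$ has the law of $G$.

The fourth step is the contraction principle [14, Section 4.2], whose proof is short in this case. For any bounded functions $\phi,t$ on $\mathcal V$,

$$
\begin{aligned}
\sup(\phi+|t|)+\sup(\phi-|t|)
&\le\sup_{V,V'}\big(\phi(V)+\phi(V')+|t(V)-t(V')|\big)\\
&=\sup(\phi+t)+\sup(\phi-t).
\end{aligned}
$$

Averaging over one sign at a time therefore removes the absolute values.

It follows that $\mathbb Ef(G)\ge\sqrt{2/\pi}-1/2>1/4$. Finally, $f$ is $r$-Lipschitz, because for every matrix $B$,

$$
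\sum_i|\langle V_i,B\rangle|\le\sum_i\|V_i\|_F\|B_i\|_F\le r\|B\|_F.
$$

Proposition 1 with $t=1/4$ gives $\Pr(f(G)=0)\le e^{-1/(32r^2)}$. $\square$

### 2.5 The size property

*Proof of Lemma 3.* Let $V=HZM$ with $Z\in\mathcal K$. By (4) and (7), $\|R\|_*\le2|\tau|\le2$. For any matrix $B$, insert (4) into $\langle V,B\rangle=\langle Z,HBM\rangle$ to get

$$
\langle V,B\rangle\le\sum_\ell a_\ell\|P_\ell u\|\,\|P_\ell BMm\|+\sum_nb_n\|Q_nv\|\,\|Q_nB^THh\|+2\|HBM\|. \tag{9}
$$

By (7), this yields a bound that does not depend on $Z$:

$$
\langle V,B\rangle\le\max_\ell\|P_\ell BMm\|+\max_n\|Q_nB^THh\|+2\|HBM\|. \tag{10}
$$

Note that $\|H\|=a$, $\|M\|=b$, $\|H\|_F\le\sqrt2$ and $\|M\|_F=\sqrt K$. Taking $B=V$ in (10) and using (6),

$$
\|V\|_F\le a+b+2ab\le2(a+b)\le5/\sqrt D.
$$

Now take $B=G$. The vectors $GMm$ and $G^THh$ are standard Gaussian vectors multiplied by $\|Mm\|\le b$ and $\|Hh\|\le a$ respectively. There are at most $L$ projectors $P_\ell$, each of rank at most $2$, and $N$ projectors $Q_n$, each of rank $K$. So (5) and Proposition 2 give

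$$
\begin{aligned}
\omega(\mathcal S)&\le b\big(\sqrt2+\sqrt{2\log L}\big)+a\big(\sqrt K+\sqrt{2\log N}\big)+2\big(a\sqrt K+b\sqrt2\big)\\
&=a\big(3\sqrt K+\sqrt{2\log N}\big)+b\big(3\sqrt2+\sqrt{2\log L}\big).
\end{aligned}
$$

The Cauchy–Schwarz inequality gives the stated bound. $\square$

The proof of Theorem 1 is now complete.

## 3 Proof of Theorem 2

The factors $\log L$ and $\log N$ come from the two maxima in (10). We show that, for solutions of (3), these maxima can be replaced by moments.

In this section $\ell$ and $n$ range over the indices with $a_\ell>0$ and $b_n>0$, and $c$ denotes absolute constants. Let $|\cdot|_p$ be the $L^p$ norm for the probability measure that gives mass $a_\ell^2b_n^2$ to $(\ell,n)$. For $Z\in\mathcal K$, define three functions of $(\ell,n)$ by

$$
\alpha_\ell=\frac{\|P_\ell u\|}{a_\ell},\qquad \gamma_n=\frac{\|Q_nv\|}{b_n},\qquad \rho_{\ell n}=\frac{\|R_{\ell n}\|_F}{a_\ell b_n}.
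$$

By (7), $|\alpha|_1\le1$ and $|\gamma|_1\le1$. Also $|\rho|_2\le\|R\|_F\le2$.

**Lemma 4.** *Suppose that $Ka^2$ and $2b^2$ are at most $1/100$. There is a random variable $\kappa\ge0$ with $\mathbb E\kappa\le cK^2$ such that, almost surely, every $Z\in\mathcal K$ satisfying (3) has*

$$
\max\{|\alpha|_{3/2},|\gamma|_{3/2}\}\le(\kappa+2)^2.
$$

### 3.1 Conclusion from Lemma 4

The hypotheses of Theorem 2 give $Ka^2\le2/c_0$, $2b^2\le2/c_0$ and $D\ge c_0(1+\log K)$. Put $s=D/2000$ and $s'=s/(s-1)$. For $c_0$ large, Lemma 4 applies, $s\ge3$, and Markov's inequality gives

$$
\Pr(\kappa+2>e^{s/6})\le cK^2e^{-s/6}\le e^{-s/12}.
$$

Outside this event, Hölder's inequality shows that every $Z\in\mathcal K$ satisfying (3) has

$$
|\alpha|_{s'}\le|\alpha|_1^{1-3/s}\,|\alpha|_{3/2}^{3/s}\le e,
$$

and likewise $|\gamma|_{s'}\le e$. By (8), it then suffices to exclude solutions of (3) from the deterministic set

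$$
\mathcal S'=\{HZM:\ Z\in\mathcal K,\ |\alpha|_{s'}\le e,\ |\gamma|_{s'}\le e\}\subset\mathcal S.
$$

This set is nonempty, since $Z=hm^T$ has $\alpha=\gamma=1$.

A standard Gaussian vector $g\in\mathbb R^d$ satisfies $(\mathbb E\|g\|^s)^{1/s}\le\sqrt{d+s}$. This follows from $\mathbb E\|g\|^{2j}=d(d+2)\cdots(d+2j-2)$ with $j=\lceil s/2\rceil$.

Take $B=G$ in (9). On $\mathcal S'$, Hölder's inequality bounds the first sum by

$$
e\Big(\sum_\ell a_\ell^2\|P_\ell GMm\|^s\Big)^{1/s},
$$

whose expectation is at most $eb\sqrt{2+s}$. The second sum is treated in the same way. With Proposition 2 and (6),

$$
\begin{aligned}
\omega(\mathcal S')&\le eb\sqrt{2+s}+ea\sqrt{K+s}+2\big(a\sqrt K+b\sqrt2\big)\\
&\le2e\sqrt{2/c_0+10^{-3}}+4\sqrt{2/c_0}.
\end{aligned}
$$

This is below $1/4$ for $c_0$ large. By Lemmas 2 and 3, recovery fails with probability at most $e^{-s/12}+e^{-D/800}\le2e^{-D/24000}$. $\square$

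### 3.2 Proof of Lemma 4

*An inverse moment.* Let $\Delta$ be diagonal with $\|\Delta\|_F=1$ and $d\|\Delta\|^2\le1/100$, and let $W$ be a standard Gaussian matrix with $d$ columns. We claim that $\Gamma=W^T\Delta^2W$ is almost surely invertible and that

$$
(\mathbb E\|\Gamma^{-1}\|^{12})^{1/12}\le cd. \tag{11}
$$

Let $g$ be the $j$th column of $W$. Let $\Pi$ project onto the orthogonal complement of the other columns of $\Delta W$, and put $Y_j=\|\Pi\Delta g\|^2$. Condition on $\Pi$, which is independent of $g$.

The matrix $\Delta\Pi\Delta$ has norm at most $1/100$ and trace at least $1-d\|\Delta\|^2\ge1/2$. Its eigenvalues divided by its trace are therefore numbers $\theta_i\in[0,1/50]$ with sum one. In an eigenbasis, $g$ has independent standard normal coordinates $\xi_i$, and the arithmetic–geometric mean inequality gives

$$
Y_j\ge\tfrac12\sum_i\theta_i\xi_i^2\ge\tfrac12\prod_i|\xi_i|^{2\theta_i}.
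$$

Since $48\theta_i\le1$, Jensen's inequality gives

$$
\mathbb EY_j^{-12}\le2^{12}\prod_i\mathbb E|\xi_i|^{-24\theta_i}\le2^{12}\big(\mathbb E|\xi_1|^{-1/2}\big)^{48}<\infty.
$$

So all $Y_j$ are almost surely positive and $\Gamma$ is invertible. The Schur complement formula gives $(\Gamma^{-1})_{jj}=1/Y_j$, and (11) follows from $\|\Gamma^{-1}\|\le\sum_j1/Y_j$.

*Definition of $\kappa$.* On the ranges of $P_\ell$ and $Q_n$ respectively, consider

$$
\Gamma_\ell=\sum_n(G_{\ell n}m)(G_{\ell n}m)^T,\qquad \Gamma_n'=\sum_\ell(G_{\ell n}^Th)(G_{\ell n}^Th)^T.
$$

The first has the law of $\Gamma$ with $\Delta=\operatorname{diag}(b_n)$ and $d\le2$. The second has the law of $\Gamma$ with $\Delta=\operatorname{diag}(a_\ell)$ and $d=K$. Set

$$
k_{\ell n}=\big(\|\Gamma_\ell^{-1}\|+\|(\Gamma_n')^{-1}\|\big)\|G_{\ell n}\|_F^2,\qquad \kappa=|k|_6.
$$

The variable $\|G_{\ell n}\|_F^2$ is chi-squared with at most $2K$ degrees of freedom. By (11) and the Cauchy–Schwarz inequality, $\mathbb Ek_{\ell n}^6\le(cK^2)^6$. Hence $\mathbb E\kappa\le cK^2$.

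*The bound.* By (4), the equations (3) read

$$
u^TG_{\ell n}m+h^TG_{\ell n}v+\langle R_{\ell n},G_{\ell n}\rangle=0.
$$

Multiply by the vector $G_{\ell n}m$, whose norm is at most $b_n\|G_{\ell n}\|_F$, and sum over $n$. The first term becomes $\Gamma_\ell P_\ell u$. The other two scalar terms are together at most $a_\ell b_n(\gamma_n+\rho_{\ell n})\|G_{\ell n}\|_F$ in absolute value. Inverting $\Gamma_\ell$ gives

$$
\alpha_\ell\le\sum_nb_n^2\,k_{\ell n}(\gamma_n+\rho_{\ell n}).
$$

Apply Hölder's inequality in $n$ to the part containing $\gamma$, and Jensen's inequality to the part containing $\rho$. This gives

$$
|\alpha|_{3/2}\le\kappa|\gamma|_{6/5}+|k\rho|_{3/2}\le\kappa\big(|\gamma|_{3/2}^{1/2}+2\big),
$$

where we used $|\gamma|_{6/5}\le|\gamma|_1^{1/2}|\gamma|_{3/2}^{1/2}$ and $|k\rho|_{3/2}\le|k|_6|\rho|_2$.

Multiplying instead by $G_{\ell n}^Th$ and summing over $\ell$ gives the same inequality with $\alpha$ and $\gamma$ exchanged. Thus $x=\max\{|\alpha|_{3/2},|\gamma|_{3/2}\}$ satisfies $x\le\kappa(\sqrt x+2)$, which forces $\sqrt x\le\kappa+2$. $\square$

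## 4 Conclusions and perspectives

Exact recovery follows from the deterministic inequality (10) and standard Gaussian estimates. The convolution enters only through the independence of the blocks in (3), and the coherences only through the largest weights $a$ and $b$. Frequencies at which $\hat h$ vanishes receive weight zero, so low pass filters need no separate treatment.

We have not optimized the constants or considered noise. We also leave open whether the factor $1+\log K$ in Theorem 2 is necessary, and how far the argument extends to subspaces that are not Gaussian.

## References

[1] A. Ahmed, A. Cosse and L. Demanet. A convex approach to blind deconvolution with diverse inputs. *Proc. IEEE CAMSAP*, 2015.

[2] A. Ahmed and L. Demanet. Leveraging diversity and sparsity in blind deconvolution. *IEEE Trans. Inform. Theory* 64, 2018. arXiv:1610.06098.

[3] A. Ahmed, B. Recht and J. Romberg. Blind deconvolution using convex programming. *IEEE Trans. Inform. Theory* 60, 2014.

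[4] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] E. Candès and B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.* 9, 2009.

[6] E. Candès, T. Strohmer and V. Voroninski. PhaseLift: exact and stable signal recovery from magnitude measurements via convex programming. *Comm. Pure Appl. Math.* 66, 2013.

[7] V. Chandrasekaran, B. Recht, P. Parrilo and A. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.* 12, 2012.

[8] Y. Chen, S. Bhojanapalli, S. Sanghavi and R. Ward. Completing any low-rank matrix, provably. *J. Mach. Learn. Res.* 16, 2015.

[9] A. Cosse. From blind deconvolution to blind super-resolution through convex programming. arXiv:1709.09279, 2017.

[10] D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inform. Theory* 57, 2011.

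[11] N. Halko, P.-G. Martinsson and J. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review* 53, 2011.

[12] J. Kostin, F. Krahmer and D. Stöger. How robust is randomized blind deconvolution via nuclear norm minimization against adversarial noise? arXiv:2303.10030.

[13] F. Krahmer and D. Stöger. On the convex geometry of blind deconvolution and matrix completion. *Comm. Pure Appl. Math.* 74, 2021. arXiv:1902.11156.

[14] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[15] S. Ling and T. Strohmer. Self-calibration and bilinear inverse problems via linear least squares. arXiv:1611.04196.

[16] Y. Plan and R. Vershynin. Dimension reduction by random hyperplane tessellations. *Discrete Comput. Geom.* 51, 2014. arXiv:1111.4452.
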